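# Approximability of the Splittable Multiple Knapsack Problem: A Dichotomy for Hereditary Assignment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Splittable Multiple Knapsack Problem with Assignment Restrictions (S-MK-AR), each of $n$ items may be divided among the knapsacks adjacent to it in a bipartite graph, and it pays its profit only if it is packed completely. The problem is known to be NP-hard to approximate within $n^{1-\epsilon}$. We determine which hereditary classes of restriction graphs cause this hardness. If a class contains one of two explicit families, the subdivided cliques or the tailed cliques, then the hardness holds on it. On every other hereditary class there is a polynomial-time $O(n^{1-\delta})$-approximation algorithm, for some $\delta>0$ depending on the class.

Our method allows arbitrary sizes, capacities and profits. It gives constant ratios when the restrictions come from two quality attributes or from equal disks in the plane, and ratio $O(t)$ when each item has $t$ windows. In contrast, the $n^{1-\epsilon}$ hardness holds for disks of nearly equal radii, with capacities encoded in binary. For every restriction graph, we also show that the worst integrality gap of our IP formulation equals that of an associated set packing problem, up to a factor $O(\log n/\log\log n)$.

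**Keywords:** Multiple Knapsack Problem, Assignment Restrictions, Splittable Items, Approximation Algorithms, Dichotomy

## 1 Introduction

A power network with many small generators must sometimes supply one device from several sources. The device works only if its whole demand is met, and it cannot use every source, because a source may be too far away, too unstable or too costly. Miyazaki, Morimoto and Okabe [13] formalized this as the *Splittable Multiple Knapsack Problem with Assignment Restrictions (S-MK-AR)*. Devices are items, sources are knapsacks, and a bipartite graph specifies which items may use which knapsacks. Amzallag et al. [1] had studied the same problem for users served by several base stations.

Both papers show that the general problem is very hard. In particular, it is NP-hard to approximate within $n^{1-\epsilon}$ [13], while packing the best single item already gives ratio $n$. The reduction in [13] writes an arbitrary graph into the assignment restrictions. Restrictions in applications have much more structure, so it is natural to ask which restrictions make the problem hard.

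There are two difficulties. First, an item may need all of some neighboring knapsacks and only a freely chosen part of the others, so conflicts between items are neither pairwise nor fixed in advance. Second, capacities of different magnitudes can make the problem hard even when ordinary set packing on the same graph has a constant-factor approximation.

**Our Results.** All our algorithms are deterministic, run in polynomial time, and make no assumption on sizes, capacities or profits. Let $m$ be the number of knapsacks, let $U$ be the ratio of the largest capacity to the smallest, and put $\Lambda=\log_2(mU)+2$.

Our main result is a dichotomy (Theorem 5). Take items $1,\dots,n$ and one knapsack $b_{ij}$ for each pair $i<j$. In the *subdivided clique* $P_n$, the neighbors of $b_{ij}$ are $i$ and $j$. In the *tailed clique* $Q_n$, they are $i$ and $j,j+1,\dots,n$. Let $\mathcal G$ be any class of restriction graphs closed under deleting items and knapsacks.

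- If $\mathcal G$ contains all $P_n$ or all $Q_n$, then the S-MK-AR on $\mathcal G$ is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$.
- Otherwise, it has an $O(n^{1-\delta})$-approximation algorithm for some $\delta=\delta(\mathcal G)>0$.

The first family underlies the reduction of [13]. The dichotomy says that there is just one further obstruction.

The proof rests on a decomposition of a fractional solution by repeated minimum cuts. It separates each item's demand into a rigid part and a flexible part. The flexible parts cost only a constant factor. Conflicts between rigid parts are controlled by *leading graphs*, obtained by ordering the items and joining the first two neighbors of each knapsack. If every leading graph has at most $\Delta$ edges per vertex, we obtain ratio $128\Delta+32$ (Theorem 1).

The table lists the consequences for natural restrictions, which are defined in Section 2.4 (Theorems 2 and 4, Corollary 1). The bound $\Omega(t)$ assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The other lower bounds assume $\mathrm P\ne\mathrm{NP}$ and use capacities of $O(n\log n)$ bits.

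| Restrictions | Approximation ratio | Hardness |
|---|---|---|
| Thresholds on, or a score of, two attributes | $416$ | |
| Thresholds on three attributes | $O(\Lambda)$ | |
| Thresholds on $d$ attributes, $d$ fixed | $O(n^{1-\delta_d})$, $\delta_d>0$ | |
| A score of three attributes | | $n^{1-\epsilon}$ |
| $t$ windows per item | $384t+32$ | $\Omega(t)$ |
| Equal disks, given with the input | $O(1)$ | |
| Arbitrary disks | $O(\Lambda)$ | $n^{1-\epsilon}$ and $\Lambda^{1-\epsilon}$, even for nearly equal radii |

Finally, for every fixed restriction graph, we determine the worst integrality gap of our formulation up to a factor $O(\log n/\log\log n)$, in terms of a set packing problem without sizes or capacities (Theorem 3).

**Related Work.** Amzallag et al. [1] gave a $1/(1-r)$-approximation algorithm when each item is at most an $r<1$ fraction of the knapsacks available to it. The case of one window is preemptive throughput maximization on one machine, which Lawler [10] solved in pseudo-polynomial time. Bar-Yehuda et al. [2] gave ratio $2t$ when each job needs its $t$ windows entirely. We know of no earlier guarantees comparable to those in the table for arbitrary sizes and capacities.

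Chan and Har-Peled [5] rounded set packing LPs for regions of low union complexity, using the sampling method of Clarkson and Shor [6]. Ene et al. [7] extended this to points with capacities. Bhore et al. [3] observed that a linear bound on the number of cells of depth two suffices for the unit-capacity case. Our Lemma 5 and the ordering in Step 3 of our algorithm follow this line of work. In those problems, the resources used by each object are fixed in the input. Our contribution is the reduction from splittable items to such a problem, together with its converse.

The prefix systems in Section 2.5 are packing analogues of the priority covering problems of Chakrabarty et al. [4]. Decomposing a flow along nested minimum cuts is a classical idea; see Megiddo [12]. We take the notion of ABA-freeness from Keszegh and Pálvölgyi [9], who list translates of an unbounded convex set and upper halfplanes as examples.

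## 2 The Splittable Multiple Knapsack Problem with Assignment Restrictions

### 2.1 Problem Formulation

An instance has a bipartite graph $G=(I,J,E)$ with $n$ items $I$ and $m$ knapsacks $J$. Item $a$ has a size $\ell(a)\ge0$ and a profit $p(a)\ge0$. Knapsack $b$ has a capacity $c(b)>0$. All numbers are rational and encoded in binary. We write $N(v)$ for the neighborhood of $v$, and extend functions to sets by summation.

A set $S\subseteq I$ is *feasible* if each $a\in S$ can receive a total amount $\ell(a)$ from the knapsacks in $N(a)$, with no knapsack giving more than its capacity. The S-MK-AR asks for a feasible set of maximum profit. We use the following integer program (IP):

$$
\begin{aligned}
\max\ & \sum_{a\in I}p(a)y_a\\
\text{s.t. } & \sum_{b\in N(a)}x_{ab}=\ell(a)y_a, && \forall a\in I\\
& \sum_{a\in N(b)}x_{ab}\le c(b), && \forall b\in J\\
& 0\le x_{ab}\le c(b)y_a, && \forall (a,b)\in E\\
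& y_a\in\{0,1\}, && \forall a\in I.
\end{aligned}
$$

Its LP relaxation allows $0\le y_a\le1$. We denote the optimal value of the relaxation by $LPOPT$.

Let $\sigma$ be a sequence of distinct items, not necessarily containing all of them. Its *leading graph* is the simple graph on the items of $\sigma$ in which $a,a'$ are adjacent if they are the first two neighbors in $\sigma$ of some knapsack. The *Delaunay graph* of $R\subseteq I$ is the simple graph on $R$ in which $a,a'$ are adjacent if $N(b)\cap R=\{a,a'\}$ for some $b$.

Let $\Delta(G)$ be the maximum ratio of edges to vertices over all nonempty leading graphs. Define $\Delta_0(G)$ in the same way for Delaunay graphs. Clearly $\Delta_0(G)\le\Delta(G)$. Our algorithm does not need to know these values.

### 2.2 Algorithm Peel-and-Select

We use the method of conditional expectations in the following form. For a polynomial $g$ and a set $R$, let $g(R)$ denote the value of $g$ at the indicator vector of $R$.

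**Lemma 1.** *Let $A\subseteq I$, $y\in[0,1]^A$ and $0<\rho\le1$. For each $a\in A$, let $g_a$ be an explicitly given multilinear polynomial with nonnegative coefficients in the variables $X_{a'}$, $a'\in A\setminus\{a\}$. Suppose that $g_a(\rho y)\le1/2$ for all $a$. Then we can find in polynomial time a set $R\subseteq A$ such that $S=\{a\in R:g_a(R)<1\}$ satisfies*
$$p(S)\ge\frac\rho2\sum_{a\in A}p(a)y_a.$$

*Proof.* The polynomial $\Phi(X)=\sum_a p(a)X_a(1-g_a(X))$ is affine in each variable, and $\Phi(\rho y)$ is at least the claimed bound. Starting from $\rho y$, move one coordinate at a time to $0$ or $1$ without decreasing $\Phi$. The resulting set $R$ satisfies $p(S)\ge\Phi(R)$. $\square$

Let $(x,y)$ be an optimal LP solution. Put $A_1=\{a:y_a>0\}$, which we may assume to be nonempty, and $B_1=J$. The procedure **Peel** runs rounds $h=1,2,\dots$ as long as $A_h\ne\emptyset$. In round $h$, it defines the residual sizes
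$$r_h(a)=\max\{0,\ \ell(a)-c(N(a)\setminus B_h)\}\qquad(a\in A_h)$$
and computes a maximum flow $f_h$ in the network with the following arcs:

- from the source to each $a\in A_h$, with capacity $2y_ar_h(a)$;
- from each $a\in A_h$ to each $b\in N(a)\cap B_h$, with capacity $y_ac(b)$;
- from each $b\in B_h$ to the sink, with capacity $4c(b)$.

Let $A_{h+1}$ and $B_{h+1}$ be the items and knapsacks reachable from the source in the residual network. The $h$-th *layer* consists of $I_h=A_h\setminus A_{h+1}$ and $J_h=B_h\setminus B_{h+1}$. Set
$$w_{ab}=\frac{f_h(a,b)}{y_ac(b)}\qquad(a\in A_h,\ b\in N(a)\cap J_h).$$
All values $w_{ab}$ not set in any round are zero.

An item $a\in I_h$ *reserves* its neighbors in earlier layers, namely $T(a)=N(a)\setminus B_h$. Its remaining size is $r(a)=r_h(a)$. Let $C(b)$ be the set of items that reserve $b$, so that $C(b)=N(b)\cap A_{h+1}$ for $b\in J_h$.

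The *conflict graph* $\Gamma$ on $A_1$ joins two items if they reserve a common knapsack. We write $\Gamma(a)$ for the neighbors of $a$ in this graph. For $a\in I_h$ and $a'\in A_1$, the *interference* of $a'$ with $a$ is
$$\kappa(a,a')=\frac1{r(a)}\sum_{b\in J_h}w_{ab}w_{a'b}c(b),$$
with $\kappa(a,a')=0$ if $r(a)=0$.

---

**Algorithm 1** Algorithm Peel-and-Select for the S-MK-AR

**Step 1.** Solve the LP relaxation.

**Step 2.** Run Peel, obtaining $L$ layers. Perform Steps 3 and 4 for $A=A_1$ and for each $A=I_h$, $1\le h\le L$.

**Step 3.** Starting from $A'=A$, repeatedly remove an item $a$ minimizing $y(\Gamma(a)\cap A')$. Let $\Gamma^+(a)$ be the set $\Gamma(a)\cap A'$ at that moment. Let $D=\max_{a\in A}y(\Gamma^+(a))$, with $D=0$ if $A$ is empty.

**Step 4.** Obtain a set $S$ from Lemma 1 with $\rho=1/(2D+16)$ and
$$g_a(X)=\sum_{a'\in\Gamma^+(a)}X_{a'}+\sum_{a'\in A\setminus\{a\}}\kappa(a,a')X_{a'}.$$

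**Step 5.** Output the most profitable set obtained.

---

### 2.3 Analysis of the Approximation Ratio of Peel-and-Select

We begin with the properties of the layers.

**Lemma 2.** *Peel stops after $L\le\Lambda$ rounds. The sets $I_h$ partition $A_1$, and the sets $J_h$ partition $J$. Moreover:*

*(i) $0\le w_{ab}\le1$, and $\sum_a y_aw_{ab}\le4$ for every $b$.*

*(ii) $w_{ab}=1$ for $b\in T(a)$. Hence $y(C(b))\le4$ for every $b$.*

*(iii) $\sum_{b\in J_h}w_{ab}c(b)=2r(a)$ for every $a\in I_h$.*

*Proof.* The constraints $x_{ab}\le c(b)y_a$ imply $y_ar_h(a)\le\sum_{b\in N(a)\cap B_h}x_{ab}$. Summing over items gives
$$\sum_{a\in A_h}y_ar_h(a)\le c(B_h).\tag{1}$$
Thus $f_h$ has value at most $2c(B_h)$. The sink is not reachable in the residual network, so all arcs from $B_{h+1}$ to the sink are saturated. Therefore $4c(B_{h+1})\le2c(B_h)$.

It follows that $B_h\ne\emptyset$ only if $h\le\log_2(mU)+1$. If $B_h=\emptyset$, then (1) shows that all residual sizes are zero, and so $A_{h+1}=\emptyset$. This bounds $L$. Since $A_{L+1}=\emptyset$ implies $B_{L+1}=\emptyset$, we obtain the two partitions.

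Property (i) follows from the arc capacities. For (ii), let $b\in T(a)\cap J_h$. In round $h$, the item $a$ is reachable and $b$ is not, so the arc $(a,b)$ is saturated.

For (iii), an item $a\in I_h$ is not reachable in round $h$, so its arc from the source is saturated. It sends no flow to $B_{h+1}$, since otherwise a reverse arc would make it reachable. Thus it sends exactly $2y_ar(a)$ to $J_h$. $\square$

The next lemma reduces feasibility to conditions on pairs of items.

**Lemma 3.** *Every $a\in A_1$ satisfies $\sum_{a'}y_{a'}\kappa(a,a')\le8$. If $S\subseteq A_1$ is independent in $\Gamma$ and*
$$\sum_{a'\in S\setminus\{a\}}\kappa(a,a')\le1\qquad\text{for all }a\in S,$$
*then $S$ is feasible.*

*Proof.* The first claim follows from Lemma 2(i) and (iii).

For the second, each knapsack $b$ is reserved by at most one item of $S$. If there is such an item, give it all of $b$. Otherwise, give each $a\in S$ the amount
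$$\frac{c(b)w_{ab}}{\max\{1,\ \sum_{a'\in S}w_{a'b}\}}.$$
This respects the capacities and the assignment restrictions.

Fix $a\in S\cap I_h$. It receives $c(T(a))$ from earlier layers, which suffices if $r(a)=0$. For $b\in J_h$, put $Z_b=\sum_{a'\in S\setminus\{a\}}w_{a'b}$. We claim that $a$ receives at least $c(b)w_{ab}(1-Z_b)$ from $b$. If an item of $S$ reserves $b$, that item is not $a$, so $Z_b\ge1$ and the claim is trivial. Otherwise the denominator above is at most $1+Z_b$, and $1/(1+Z_b)\ge1-Z_b$.

By Lemma 2(iii), the total that $a$ receives from $J_h$ is therefore at least
$$2r(a)-r(a)\sum_{a'\in S\setminus\{a\}}\kappa(a,a')\ge r(a).$$
Since $c(T(a))+r(a)\ge\ell(a)$, discarding any surplus gives the required assignment. $\square$

For each edge $\{a,a'\}$ of $\Gamma$, fix a *witness* $b(a,a')\in T(a)\cap T(a')$. Call the edge *clean in $R$* if $R\cap C(b(a,a'))=\{a,a'\}$.

**Lemma 4.** *For every $R\subseteq A_1$, one leading graph on $R$ contains all edges that are clean in $R$. If $R$ lies in a single layer, the Delaunay graph of $R$ contains them.*

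*Proof.* Order $R$ by nonincreasing layer index. For $b\in J_h$, the set $R\cap C(b)$ consists of the neighbors of $b$ in $R$ whose layer index exceeds $h$. These precede all other neighbors of $b$ in $R$, which proves the first claim. If $R$ lies in one layer and $R\cap C(b)\ne\emptyset$, then $R\cap C(b)=R\cap N(b)$. This proves the second. $\square$

**Lemma 5.** *Every nonempty $A'\subseteq A_1$ contains an item $a$ with $y(\Gamma(a)\cap A')\le32\Delta(G)$. If $A'$ lies in a single layer, $\Delta(G)$ can be replaced by $\Delta_0(G)$.*

*Proof.* Put each $a\in A'$ into $R$ independently with probability $y_a/8$. Consider an edge $\{a,a'\}$ of $\Gamma[A']$. By Lemma 2(ii), with probability at least $1/2$ no other item of $C(b(a,a'))$ is chosen. Hence the edge is clean with probability at least $y_ay_{a'}/128$.

By Lemma 4, there are at most $\Delta(G)|R|$ clean edges. Taking expectations gives
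$$\sum_{a\in A'}y_a\,y(\Gamma(a)\cap A')=2\sum_{\{a,a'\}\in E(\Gamma[A'])}y_ay_{a'}\le32\Delta(G)\,y(A').$$
The first claim follows by averaging. The second follows in the same way from the second part of Lemma 4. $\square$

**Theorem 1.** *Peel-and-Select runs in polynomial time and returns a feasible set of profit at least $LPOPT/\alpha$, where*
$$\alpha=\min\{128\Delta(G)+32,\ \ (128\Delta_0(G)+32)\Lambda\}.$$

*Proof.* There are at most $\Lambda$ flow computations, and their capacities are computed directly from the input and $y$. Thus the running time is polynomial.

In Step 4, Lemma 3 gives $g_a(\rho y)\le\rho(D+8)=1/2$, so Lemma 1 applies. If two items of $S$ were adjacent in $\Gamma$, the one removed first in Step 3 would have $g_a(R)\ge1$. Hence $S$ is independent. The inequality $g_a(R)<1$ also gives the interference condition of Lemma 3. Thus $S$ is feasible, and
$$p(S)\ge\frac1{4D+32}\sum_{a\in A}p(a)y_a.$$

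For $A=A_1$, the sum is $LPOPT$ and Lemma 5 gives $D\le32\Delta(G)$. For the best layer, the sum is at least $LPOPT/\Lambda$ and $D\le32\Delta_0(G)$. $\square$

### 2.4 Restrictions Given by Attributes, Windows and Disks

We consider four kinds of restrictions.

- **Thresholds on $d$ attributes.** Knapsack $b$ has a quality vector $q(b)\in\mathbb R^d$, and item $a$ has a requirement vector $u(a)\in\mathbb R^d$. They are adjacent if $u(a)\le q(b)$ in every coordinate.
- **A score of $d$ attributes.** Item $a$ has a vector $\lambda(a)$ of positive weights and a number $\tau(a)$. It is adjacent to $b$ if $\lambda(a)\cdot q(b)\ge\tau(a)$.
- **$t$ windows.** The knapsacks are linearly ordered, and each $N(a)$ is a union of at most $t$ intervals.
- **Disks.** Items are points in the plane. Each knapsack is adjacent to the items in a closed disk.

Windows model weighted throughput maximization on one preemptive machine, where each job may run in $t$ time windows. The knapsacks are the time intervals between consecutive window endpoints.

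Following [9], call $G$ *ABA-free* if the items have an order $\prec$ for which there are no knapsacks $b,b'$ and items $a_1\prec a_2\prec a_3$ with
$$a_1,a_3\in N(b)\setminus N(b'),\qquad a_2\in N(b')\setminus N(b).\tag{2}$$

**Lemma 6.** *If $G$ is ABA-free, then $\Delta(G)\le3$.*

*Proof.* Let $\sigma=(v_1,\dots,v_k)$ and $R_j=\{v_1,\dots,v_j\}$. Call $v\in R_j$ *exposed at time $j$* if $N(b)\cap R_j=\{v\}$ for some $b$. An item of $R_j$ that is not exposed at time $j$ is never exposed later.

Let $W_j\subseteq R_{j-1}$ be the set of earlier neighbors of $v_j$ in the leading graph. For each $v\in W_j$, some knapsack $b$ has $N(b)\cap R_j=\{v,v_j\}$. In particular, $v$ is exposed at time $j-1$.

Suppose that $v$ is neither the smallest nor the largest element of $W_j$ under $\prec$. Then it lies strictly between $v_j$ and some $v'\in W_j$. Take $b$ with $N(b)\cap R_j=\{v',v_j\}$. A knapsack $b'$ with $N(b')\cap R_j=\{v\}$ would give (2), so $v$ is not exposed at time $j$.

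Each item ceases to be exposed at most once. Hence $\sum_j|W_j|\le2k+k$. $\square$

**Theorem 2.** *The S-MK-AR has deterministic polynomial-time approximation algorithms with the following ratios:*

*(a) $416$ for thresholds on two attributes, and for a score of two attributes;*

*(b) $384t+32$ for $t$ windows;*

*(c) $O(1)$ for disks of equal radius, when the points and disks are given;*

*(d) $416\Lambda$ for thresholds on three attributes, and for arbitrary disks.*

*Proof.* **(a)** By Theorem 1 and Lemma 6, it suffices to show that these graphs are ABA-free.

For thresholds, order the items by $u_1$ and suppose that (2) holds. Since $u_1(a_2)\le u_1(a_3)\le q_1(b)$ and $a_2\notin N(b)$, we have $q_2(b)<u_2(a_2)\le q_2(b')$. Then $u_2(a_1)\le q_2(b)<q_2(b')$ and $u_1(a_1)\le u_1(a_2)\le q_1(b')$. Thus $a_1\in N(b')$, a contradiction.

For scores, normalize $\lambda_2(a)=1$ and order the items by $\lambda_1$. Under (2), the affine function $z\mapsto(z,1)\cdot(q(b)-q(b'))$ would be positive, negative and positive at three nondecreasing arguments. This is impossible.

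**(b)** One window is a case of two thresholds, because $q\in[l,r]$ means $l\le q$ and $-r\le-q$. For $t$ windows, replace each item of a sequence by at most $t$ consecutive items, one for each of its disjoint windows. A knapsack is adjacent to at most one piece of any item. Its first two neighbors in the new sequence are therefore pieces of its first two neighbors in the old one. Hence $\Delta(G)\le3t$.

**(c)** Let the radius be $1$. Divide the plane into half-open square cells of side $2/3$, and color the cells with 16 colors according to their two indices modulo 4. We solve the problem for the items of each color and keep the best solution, losing a factor of 16. A unit disk meets at most one cell of a given color. Thus it suffices to bound the leading graphs within one cell.

A disk centered in the cell contains the whole cell, so all such disks together contribute at most one edge. Divide the other disks into four groups, with centers weakly above, below, left of or right of the cell. We show that each group is ABA-free.

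Consider the centers above the cell; the other groups are symmetric. Let $\varphi_b$ be the convex function whose graph is the lower semicircle of disk $b$. An item $(\xi,\zeta)$ of the cell lies in that disk exactly when $\varphi_b(\xi)$ is defined and $\zeta\ge\varphi_b(\xi)$.

Order the items by abscissa, and suppose that (2) holds with abscissas $\xi_1\le\xi_2\le\xi_3$. By symmetry, assume that the center of $b'$ is not to the left of the center of $b$. Then both functions are defined on $[\xi_2,\xi_3]$. The difference $\varphi_b-\varphi_{b'}$ is positive at $\xi_2$ and negative at $\xi_3$. But it is nondecreasing, since $\varphi_{b'}$ is, up to a constant, a shift of the convex function $\varphi_b$ to the right. This is a contradiction.

A leading graph on $k$ items of one cell thus has at most $12k+1$ edges. So $\Delta\le13$ for each color, and Theorem 1 applies.

**(d)** It suffices to show $\Delta_0(G)\le3$. For disks, this follows from the planarity of Delaunay graphs of planar point sets.

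For three thresholds, let $G'$ be the graph defined by the first two attributes. Order a set $R$ by nondecreasing $u_3$. Among the neighbors of $b$ in $G'$, its neighbors in $G$ come first. Hence the Delaunay graph of $R$ in $G$ is contained in a leading graph of $G'$, and $\Delta(G')\le3$ by the proof of (a). $\square$

The dependence on $t$ and $\Delta$ is optimal up to a constant factor. Lee, Svensson and Thiery [11] proved that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $t$-Dimensional Matching cannot be approximated within $t/(12+\epsilon)$, for any $\epsilon>0$ and sufficiently large $t$. This problem is a case of the S-MK-AR with unit capacities in which each item has size $t$ and $t$ neighbors. Such an instance has $t$ windows, and so $\Delta\le3t$.

### 2.5 Integrality Gap of the IP Formulation Used in Peel-and-Select

A *prefix system* of $G$ consists of an order $a_1,\dots,a_n$ of the items and a number $e(b)\in\{0,\dots,n\}$ for each knapsack. Put
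$$C_e(b)=N(b)\cap\{a_1,\dots,a_{e(b)}\},\qquad T_e(a)=\{b:a\in C_e(b)\}.$$
A *packing* is a set of items containing at most one member of each $C_e(b)$. A *fractional packing* is a vector $z\in[0,1]^I$ with $z(C_e(b))\le1$ for all $b$.

Let $\gamma(G)$ be the supremum, over all prefix systems and profits, of the ratio of the best fractional packing to the best packing. Let $\operatorname{gap}(G)$ be the supremum of the integrality gap of our IP over all sizes, capacities and profits on $G$.

The reservations made by Peel form a prefix system. Conversely, suitable capacities force any prefix system.

**Lemma 7.** *Given a prefix system, set $M=2m+1$, $c(b)=M^{e(b)}$ and $\ell(a)=c(T_e(a))$. Then the feasible sets are exactly the packings.*

*Proof.* A packing is feasible, since each of its items $a$ can take all of $T_e(a)$.

Conversely, the neighbors of $a_i$ outside $T_e(a_i)$ have $e(b)\le i-1$. Their total capacity is at most $mM^{i-1}<M^i/2$. Every $b\in T_e(a_i)$ has $c(b)\ge M^i$. So if $a_i$ is packed, it takes from each such $b$ at least
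$$\ell(a_i)-c(N(a_i)\setminus\{b\})=c(b)-c(N(a_i)\setminus T_e(a_i))>c(b)/2.$$
Hence no two items of $C_e(b)$ can both be packed. $\square$

**Theorem 3.** *Let $d$ be the least positive integer with $d!\ge n$, so that $d=O(\log n/\log\log n)$. For every restriction graph $G$,*
$$\gamma(G)\le\operatorname{gap}(G)\le64d\,\gamma(G).$$

*Proof.* For the lower bound, use the instance of Lemma 7. A fractional packing $z$ gives the LP solution with $y=z$, $x_{ab}=c(b)z_a$ for $b\in T_e(a)$, and $x_{ab}=0$ otherwise.

For the upper bound, take any instance on $G$ and run Peel. Put each $a\in A_1$ into $R$ independently with probability $y_a/32$. Let $R'$ consist of the items $a\in R$ such that

1. $\sum_{a'\in R\setminus\{a\}}\kappa(a,a')\le1$, and
2. $|R\cap C(b(a,a'))|\le d$ for every $a'\in\Gamma(a)$.

Condition on $a\in R$. By Lemma 3 and Markov's inequality, the first condition fails with probability at most $1/4$. By Lemma 2(ii), the probability that $d$ other items of a given $C(b)$ are chosen is at most $(1/8)^d/d!\le1/(8n)$. So the second condition fails with probability at most $1/8$. Consequently, some outcome has $p(R')\ge LPOPT/64$. Fix such an outcome.

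Order the items as $I_L,\dots,I_1$, followed by $I\setminus A_1$. If $b\in J_h$ is the witness of an edge of $\Gamma[R']$, set $e(b)=|A_{h+1}|$, so that $C_e(b)=C(b)$. Set $e(b)=0$ for all other knapsacks, and give profit zero to the items outside $R'$.

By the second condition, the vector equal to $1/d$ on $R'$ and zero elsewhere is a fractional packing. Hence there is a packing $S\subseteq R'$ with $p(S)\ge p(R')/(d\gamma(G))$. It is independent in $\Gamma$, because every edge of $\Gamma[R']$ has kept its witness. By the first condition and Lemma 3, it is feasible. $\square$

## 3 The S-MK-AR on Hereditary Classes

### 3.1 Problem Definition

All isomorphisms and induced copies below map items to items and knapsacks to knapsacks. A class $\mathcal G$ of restriction graphs is *hereditary* if it is closed under isomorphism and under deleting items and knapsacks. The *S-MK-AR on $\mathcal G$* consists of the instances whose graph belongs to $\mathcal G$. Membership is a promise and need not be decidable.

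Recall that $P_n$ and $Q_n$ have items $1,\dots,n$ and knapsacks $b_{ij}$ for $i<j$, with
$$N(b_{ij})=\{i,j\}\ \text{ in }P_n,\qquad N(b_{ij})=\{i\}\cup\{j,\dots,n\}\ \text{ in }Q_n.$$
Each $P_n$ is an induced subgraph of $P_{n+1}$, and each $Q_n$ is an induced subgraph of $Q_{n+1}$.

### 3.2 Approximation Hardness

Zuckerman [16] proved that, for every $\epsilon>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\epsilon}$.

**Lemma 8.** *For every $\epsilon>0$, it is NP-hard to approximate the S-MK-AR within $n^{1-\epsilon}$ on the graphs $P_n$, and also on the graphs $Q_n$. This holds with unit profits and integer capacities of $O(n\log n)$ bits.*

*Proof.* Let $H$ be a graph on $\{1,\dots,n\}$. On either $P_n$ or $Q_n$, take the prefix system with the natural order, with $e(b_{ij})=j$ if $ij\in E(H)$ and $e(b_{ij})=0$ otherwise. Then $C_e(b_{ij})=\{i,j\}$ for edges of $H$, and $C_e(b_{ij})=\emptyset$ for non-edges.

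The packings are therefore the independent sets of $H$. Lemma 7 makes them exactly the feasible sets, with capacities at most $(2m+1)^n\le n^{2n}$. $\square$

Tailed cliques occur in simple geometric models. The construction below is related to the folklore example in which inserting points along a parabola creates quadratically many Delaunay edges.

**Theorem 4.** *Fix $0<\epsilon<1$ and $\eta>0$. With unit profits and capacities encoded in binary, it is NP-hard to approximate the S-MK-AR within $n^{1-\epsilon}$, and also within $\Lambda^{1-\epsilon}$, for each of the following restrictions:*

*(a) disks whose radii differ by a factor of at most $1+\eta$;*

*(b) a score of three attributes.*

*This holds even when the representation is given.*

*Proof.* We represent $Q_n$ in both models. Let $0<\theta\le1/n$ be rational, and put $\xi_k=\theta(n+1-k)$. For $i<j$, let
$$z_1=\xi_j+\theta/2,\qquad z_2=\xi_i-\theta/3,\qquad z_3=\xi_i+\theta/3.$$
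Then $0<z_1<z_2<z_3$. Define
$$F_{ij}(\xi)=(\xi-z_1)(\xi-z_2)(\xi-z_3)(\xi+z_1+z_2+z_3)=\xi^4+\mu_2\xi^2+\mu_1\xi+\mu_0.$$
On the positive axis, this polynomial is negative exactly on $(0,z_1)\cup(z_2,z_3)$. Thus $F_{ij}(\xi_k)<0$ if $k=i$ or $k\ge j$, and $F_{ij}(\xi_k)>0$ otherwise.

For (a), place item $k$ at $(\xi_k,\xi_k^2/2)$. Give $b_{ij}$ the disk of points $(\xi,\zeta)$ satisfying
$$\xi^2+\zeta^2+\frac{\mu_1}4\xi+\Big(\frac{\mu_2}2-2\Big)\zeta+\frac{\mu_0}4\le0.$$
On the parabola $\zeta=\xi^2/2$, the left side equals $F_{ij}(\xi)/4$. So these disks represent $Q_n$. The squared radius is
$$\frac{\mu_1^2}{64}+\Big(1-\frac{\mu_2}4\Big)^2-\frac{\mu_0}4=1+O(\theta^2n^2).$$
Taking $\theta n$ to be a sufficiently small constant makes the ratio of any two radii at most $1+\eta$. All points, centers and squared radii are rationals of $O(\log n)$ bits.

For (b), give $b_{ij}$ the quality vector $-(\mu_2,\mu_1,\mu_0)$. Give item $k$ the weights $(\xi_k^2,\xi_k,1)$ and the required score $\xi_k^4$.

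Lemma 8 now gives the bound $n^{1-\epsilon}$. Its instances have $\Lambda=O(n\log n)$, so $\Lambda^{1-\epsilon}\le n^{1-\epsilon/2}$ for large $n$. This gives the second bound. $\square$

### 3.3 Approximability of the Remaining Classes

We now show that there are no other obstructions.

**Lemma 9.** *For every $k\ge3$ there is $s\ge3$ with the following property. If $G$ has no induced $P_k$ and no induced $Q_k$, then no leading graph of $G$ contains the clique $K_s$.*

*Proof.* By Ramsey's theorem [14], there is $s$ such that every 2-coloring of the triples of an $s$-element set has a monochromatic subset of size $k$.

Suppose that $a_1,\dots,a_s$, listed in the order of $\sigma$, form a clique in the leading graph of $\sigma$. For $i<j$, choose a knapsack $b_{ij}$ whose first two neighbors in $\sigma$ are $a_i$ and $a_j$. These knapsacks are distinct. Among $a_1,\dots,a_j$, the only neighbors of $b_{ij}$ are $a_i$ and $a_j$.

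Color a triple $i<j<l$ red if $a_l\in N(b_{ij})$, and blue otherwise. A blue set of $k$ items, together with the knapsacks of its pairs, induces $P_k$. A red one induces $Q_k$. Both are excluded. $\square$

**Lemma 10.** *Fix $s\ge3$ and let $\delta=1/(2s-2)$. There is a deterministic polynomial-time algorithm for the S-MK-AR with ratio $O(n^{1-\delta})$ if no leading graph of $G$ contains $K_s$. There is one with ratio $O(n^{1-\delta}\Lambda)$ if no Delaunay graph of $G$ contains $K_s$.*

*Proof.* Solve the LP and run Peel. In the first case, let $A=A_1$. In the second, let $A$ be the set $I_h$ of largest LP profit. Put $V=\sum_{a\in A}p(a)y_a$. Then $V=LPOPT$ in the first case and $V\ge LPOPT/\Lambda$ in the second.

Let $\nu=\lceil\sqrt n\,\rceil$ and $\rho=1/(20\nu)$. With all sums restricted to $A$, define
$$g_a(X)=\sum_{a'\ne a}\kappa(a,a')X_{a'}+\sum_{a'\in\Gamma(a)}\ \sum_{a''\in C(b(a,a'))\setminus\{a,a'\}}X_{a'}X_{a''}+\frac1\nu\sum_{a'\ne a}X_{a'}.$$
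Lemmas 2(ii) and 3 give
$$g_a(\rho y)\le8\rho+4\rho^2n+\rho n/\nu\le0.4+0.01+0.05<1/2.$$
So Lemma 1 yields sets $S\subseteq R\subseteq A$ with $p(S)\ge V/(40\nu)$ and $g_a(R)<1$ for all $a\in S$. The three terms of $g_a$ have the following consequences.

1. Every subset of $S$ that is independent in $\Gamma$ is feasible, by Lemma 3.
2. Every edge of $\Gamma[S]$ is clean in $R$. Thus $\Gamma[S]$ is $K_s$-free, by Lemma 4.
3. $|S|\le\nu$.

We color $\Gamma[S]$ by the usual recursion on neighborhoods (cf. [15]). In a $K_j$-free graph with at least $k^{j-1}$ vertices, an independent set of size $k$ can be found in polynomial time. For $j=2$ this is trivial. For $j>2$, if some vertex has at least $k^{j-2}$ neighbors, we recurse in its $K_{j-1}$-free neighborhood. Otherwise, each step of the greedy algorithm removes at most $k^{j-2}$ vertices, so it selects at least $k$.

Hence, while $v$ vertices of $\Gamma[S]$ are uncolored, we can find a new color class of size at least $v^{1/(s-1)}/2$. Halving $v$ takes $O(v^{1-1/(s-1)})$ colors. Summing the geometric series, we use $O(\nu^{1-1/(s-1)})$ colors in total.

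The most profitable color class is feasible. Its profit is
$$\Omega\big(V/\nu^{\,2-1/(s-1)}\big)=\Omega\big(V/n^{1-\delta}\big).\qquad\square$$

**Theorem 5.** *Let $\mathcal G$ be a hereditary class of restriction graphs.*

*(a) If $\mathcal G$ contains every $P_n$, or contains every $Q_n$, then for every $\epsilon>0$ it is NP-hard to approximate the S-MK-AR on $\mathcal G$ within $n^{1-\epsilon}$, even with unit profits.*

*(b) Otherwise, there is $\delta>0$ such that the S-MK-AR on $\mathcal G$ has a deterministic polynomial-time $O(n^{1-\delta})$-approximation algorithm.*

*(c) Whenever $\mathcal G$ omits some $P_k$, there is $\delta>0$ such that the S-MK-AR on $\mathcal G$ has a deterministic polynomial-time $O(n^{1-\delta}\Lambda)$-approximation algorithm.*

*Proof.* Part (a) is Lemma 8.

For (b), both families are nested, so there is $k\ge3$ with $P_k,Q_k\notin\mathcal G$. Since $\mathcal G$ is hereditary, no member has an induced copy of either graph. Apply Lemmas 9 and 10.

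For (c), we may again assume $k\ge3$. A clique $K_k$ in a Delaunay graph, together with one defining knapsack for each edge, induces $P_k$. So there is no such clique, and Lemma 10 applies with $s=k$. $\square$

Part (c) separates the two obstructions. If a hereditary class contains all $P_n$, the reduction of [13] gives $n^{1-\epsilon}$ hardness even with unit capacities. On a class that omits some $P_k$, this hardness disappears once $m$ and $U$ are polynomial in $n$.

**Corollary 1.** *For every fixed $d$ there is $\delta_d>0$ such that the S-MK-AR with thresholds on $d$ attributes has a deterministic polynomial-time $O(n^{1-\delta_d})$-approximation algorithm.*

*Proof.* The class is hereditary. Suppose that it contains $P_k$ or $Q_k$ for $k=2^{2^d}+1$. By the Erdős–Szekeres theorem [8], a sequence of $v^2+1$ numbers has a monotone subsequence of length $v+1$. Applying this once per coordinate gives items $i<j<l$ whose requirements are monotone in every coordinate.

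Every knapsack adjacent to $i$ and $l$ is then adjacent to $j$. This fails for $b_{il}$, so Theorem 5(b) applies. $\square$

## 4 Conclusion

We have shown that, among hereditary classes of assignment restrictions, two families account for all of the $n^{1-\epsilon}$ hardness of the S-MK-AR. The decomposition behind this result also gives constant ratios for several natural models of power allocation and cell selection, with no assumption that items are small.

The dichotomy does not identify all classes with a constant ratio, and we have not optimized our constants. Thresholds on three attributes, such as cost, stability and emissions, are a concrete case where the approximability remains open. It is also open to us whether two attributes or equal disks admit a polynomial-time approximation scheme.
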